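# A SHORT PROOF THAT THE PRINCIPAL PIVOTING METHOD PROCESSES NONDEGENERATE ROW SUFFICIENT LCPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle showed that the Principal Pivoting Method (PPM) processes every nondegenerate Linear Complementarity Problem (LCP) with a row sufficient matrix. We give a short, self-contained proof that covers the symmetric and asymmetric versions together, by treating the sum of the distinguished variable and its complement as an independent variable.

## 1. Background

Row sufficient matrices were defined by Cottle, Pang, and Venkateswaran [5]. Soon afterwards, Cottle [3] showed that the principal pivoting method, previously justified for **P**-matrices and positive semi-definite matrices, works for this larger class under a nondegeneracy assumption. (A textbook account appears in [4, Chapter 4].) The purpose of this paper is to give a simpler proof of that theorem.

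For $q\in R^n$ and $M\in R^{n\times n}$, the linear complementarity problem $(q,M)$ asks for a nonnegative solution of

$$w=q+Mz \tag{1}$$

with $w_iz_i=0$ for all $i$. The variables $w_i$ and $z_i$ form the $i$-th *pair*, and each is the *complement* of the other. The problem is *infeasible* if (1) has no nonnegative solution at all. An algorithm *processes* the problem if, in finitely many steps, it solves it or shows it to be unsolvable.

The proof in [3] first develops a body of matrix theory. Row sufficiency is shown to survive principal rearrangement, diagonal scaling, and passage to principal submatrices. Its invariance under principal pivoting is deduced from that of column sufficiency through a transposition formula. Nonnegativity of the principal minors is quoted from [5], and the sign patterns of $2\times2$ submatrices are then worked out. The asymmetric method needs a further theorem on $2\times 2$ matrices, and the rest of its justification is referred to [2]. E.-Nagy and Végh [6, Lemmas 2.5 and 2.6] have recently given compact proofs of the invariance and the sign patterns, again using the transposition formula for the former.

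The proof below calls on none of these results. In each major cycle, the PPM works on one pair of variables $u,v$. We make $t=u+v$ an independent variable. Then $u$ and $v$ enter every other row with *equal* coefficients, whose product is a square, and the definition of row sufficiency says at once that each blocking row has a positive diagonal entry. Principal pivots of order 1, principal pivots of order 2, and the pivots of the asymmetric method all become the same exchange on this entry. One argument therefore establishes progress for all three.

Several ingredients are borrowed. The sum $u+v$ is the measure of progress in [2] and [3], and we keep the counting argument and the infeasible row used in [3]. Expressing sufficiency through the signs of linear relations, as in Proposition 1, is the viewpoint of Fukuda and Terlaky [7]. Parametrizing a monotone relation by the sum of its coordinates goes back to Minty [8], and following a parametric LCP by single principal pivots is classical for **P**-matrices [9, Chapter 5]. The contribution here is Theorem 1 and its use to justify the PPM, which we have not found in earlier work.

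Section 2 gives the definitions, and Section 3 restates row sufficiency as a sign rule. Section 4 applies that rule to the system with $t$ as an independent variable. Section 5 states the method and proves the theorem.

## 2. Definitions and an example

**Definition.** A matrix $M\in R^{n\times n}$ is *row sufficient* if, for every $\xi\in R^n$,

$$\xi_i(M^{\mathrm T}\xi)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad \xi_i(M^{\mathrm T}\xi)_i=0\ \text{ for all } i. \tag{2}$$

A *point* is any solution $(w,z)$ of (1), regardless of signs. A *tableau* is a system equivalent to (1) that expresses $n$ *basic* variables in terms of the other $n$, the *nonbasic* ones. A *pivot* exchanges some basic variables with equally many nonbasic ones. It can be carried out exactly when the corresponding block of coefficients is nonsingular.

A tableau is *complementary* if one member of each pair is nonbasic. We then write it as

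$$w'=q'+M'z',\qquad \{w_i',z_i'\}=\{w_i,z_i\}. \tag{3}$$

A pivot on a principal submatrix of $M'$ is a *principal pivot*.

**Definition.** Fix a number $\lambda<\min\{0,q_1,\dots,q_n\}$. The problem $(q,M)$ is *nondegenerate* (with respect to $\lambda$) if no point has more than $n$ of its $2n$ coordinates in $\{0,\lambda\}$.

**Example 1.** Let

$$q=\begin{pmatrix}-2\\1\end{pmatrix},\qquad M=\begin{pmatrix}0&2\\-1&0\end{pmatrix},\qquad \lambda=-3.$$

The two products in (2) are $-\xi_1\xi_2$ and $2\xi_1\xi_2$, so $M$ is row sufficient. It is neither a **P**-matrix nor positive semi-definite. The problem is nondegenerate, because neither $w_1=-2+2z_2$ nor $w_2=1-z_1$ can hold with both of its variables in $\{0,-3\}$.

## 3. An elementary property of row sufficient matrices

An *identity* is an equation $\xi^{\mathrm T}w+\eta^{\mathrm T}z=\text{constant}$ that holds at every point. Its *products* are the numbers $\xi_i\eta_i$, one for each pair.

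**Proposition 1.** If $M$ is row sufficient, then every identity with a positive product also has a negative product.

**Proof.** Substituting $w=q+Mz$ gives $\eta=-M^{\mathrm T}\xi$. The products are thus the numbers $-\xi_i(M^{\mathrm T}\xi)_i$, and the assertion is (2). ■

For instance, row $i$ of (3) is the identity $w'_i-\sum_j m'_{ij}z'_j=q'_i$, whose only possibly nonzero product is $-m'_{ii}$. Hence, when $M$ is row sufficient,

$$m'_{ii}\ge0\quad\text{in every complementary tableau.} \tag{4}$$

## 4. Pivoting with the sum of a pair

Fix an index $r$, call the members of the $r$-th pair $u$ and $v$, and put $t=u+v$.

**Definition.** A *sum form* is a system equivalent to (1), with independent variables $t$ and $y=(y_j)_{j\ne r}$, of the type

$$
\begin{aligned}
u&=c+\gamma t+\sum_{j\ne r}g_jy_j,\qquad v=t-u,\\
x_i&=c_i+a_it+\sum_{j\ne r}b_{ij}y_j\qquad(i\ne r),
\end{aligned}
\tag{5}
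$$

where $\{x_i,y_i\}=\{w_i,z_i\}$ for each $i\neq r$. The *slope* of a variable is its rate of change with $t$ when $y$ is held fixed.

**Theorem 1.** Let $M$ be row sufficient. In every sum form, and for every $s\ne r$:

(i) the slopes $\gamma$ and $1-\gamma$ of $u$ and $v$ are nonnegative;

(ii) if $a_s\ne0$, then $b_{ss}>0$;

(iii) if $\gamma=0$ and $a_s\ge0$, then $g_s\le0$.

**Proof.** We replace $t$ by $u+v$ and apply Proposition 1 three times. Products that are not listed are zero.

(i) The row of $u$ is the identity

$$(1-\gamma)u-\gamma v-\sum_j g_jy_j=c, \tag{6}$$

with product $-\gamma(1-\gamma)$. This cannot be positive, so $0\le\gamma\le1$.

(ii) The row of $x_s$ is the identity

$$x_s-a_su-a_sv-\sum_j b_{sj}y_j=c_s, \tag{7}$$

with products $a_s^2$ and $-b_{ss}$. The first is positive, so the second is negative.

(iii) Subtract $K>0$ times (6) from (7). Since $\gamma=0$, the products are $a_s(a_s+K)$ and $Kg_s-b_{ss}$. The first is nonnegative, so the second is not positive. As $K$ can be arbitrarily large, $g_s\le0$. ■

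## 5. The Principal Pivoting Method

The method maintains a tableau and a current point. The *lower bound* of a variable is $0$ if its current value is nonnegative, and $\lambda$ otherwise. A *major cycle* runs from the choice of a distinguished variable until the next return to Step 1, or until the method stops.

**The PPM, symmetric and asymmetric versions**

**Step 0.** Begin with the tableau (1) and the point $(w,z)=(q,0)$.

**Step 1.** Write the tableau as in (3). If $q'\ge0$, stop with the solution $(w',z')=(q',0)$. Otherwise choose a currently negative variable $u$, the *distinguished variable*. Let $v$ be its complement and $r$ the index of their pair. The nonbasic member of this pair is the *driving variable*.

**Step 2.** Keeping the other nonbasic variables fixed, increase the driving variable as far as the following rules permit.

- No variable may fall below the lower bound it has at the start of this step.
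- Neither $u$ nor a driving variable that starts out negative may rise above $0$.

If the increase is unlimited, stop and declare the problem infeasible.

**Step 3.** If $u$ has reached $0$, exchange it with the driving variable (unless they coincide) and go to Step 1. If instead a negative driving variable other than $u$ has risen to $0$, repeat Step 2.

**Step 4.** Otherwise some variable, the *blocking variable*, has decreased to its lower bound. Let $s$ be the index of its pair. Pivot as follows and go to Step 2.

- *Symmetric version.* If $m'_{ss}>0$, make the principal pivot on $m'_{ss}$. If $m'_{ss}=0$, make the principal pivot on the block indexed by $\{r,s\}$. The member of pair $r$ that is now nonbasic is the driving variable.
- *Asymmetric version.* Exchange the blocking and driving variables. The complement of the blocking variable becomes the driving variable.

This is the method of [3], with the bounds in Step 2 taken as in the prose and worked example of that paper. In Step 1, [3] gives priority to nonbasic variables, whereas any choice is allowed here. The second sentence of Step 3 settles a case left open in the outline of the asymmetric version in [3]. That case never arises in the symmetric version: $z$ stays nonnegative, so $u$ is a $w$-variable and $v\ge0$.

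### Discussion

**Theorem 2** (Cottle [3]). Let $M$ be row sufficient, and let $(q,M)$ be nondegenerate with respect to $\lambda$. In either version of the PPM, every prescribed pivot can be carried out, and the method stops after finitely many steps. If it stops in Step 1, it has solved $(q,M)$. If it stops in Step 2, then $(q,M)$ is infeasible.

**Proof.** By the rules of Step 2, all variables stay at or above $\lambda$, and nonnegative variables stay nonnegative.

Suppose Step 1 is entered with a complementary tableau whose nonbasic variables have values in $\{0,\lambda\}$, as happens at the outset. If $q'\ge0$, then $(q',0)$ is plainly a solution. Otherwise some variable is negative, since a nonnegative current point would have $z'=0$ and $w'=q'$. So a major cycle begins.

Put $t=u+v$. Whenever this cycle enters Step 2, we have $u<0$, and we claim that the following holds as well.

> $(*)$ The nonbasic variables other than the driving variable are the variables $y$ of a sum form, and their values lie in $\{0,\lambda\}$. The driving variable has positive slope. Some variable $p$ of positive slope has its value in $\{0,\lambda\}$.

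*The first entry.* Row $r$ of (3) gives

$$t=q'_r+(1+m'_{rr})z'_r+\sum_{j\ne r}m'_{rj}z'_j,$$

and $1+m'_{rr}>0$ by (4). Solving for the driving variable $z'_r$ and substituting in (3) yields $(*)$ with $p=z'_r$.

*Later entries.* Assume that $(*)$ held at the previous entry. If Step 3 repeats Step 2, then $(*)$ persists with the driving variable as $p$.

Suppose instead that Step 4 is reached. The blocking variable has negative slope, so by Theorem 1(i) it is some $x_s$ with $s\ne r$ and $a_s<0$. By Theorem 1(ii), $b_{ss}>0$. Solving the row of $x_s$ for $y_s$ gives a new sum form. In it, $x_s$ is independent and $y_s$ has slope $-a_s/b_{ss}>0$. Both have values in $\{0,\lambda\}$, and we take $p=y_s$.

The pivot prescribed in Step 4 can be carried out. Indeed, the tableau coefficient of the driving variable in the row of $x_s$ is negative, which settles the asymmetric version. In the symmetric version this coefficient is $m'_{sr}$, and by (4) only the case $m'_{ss}=0$ needs attention. If $m'_{rs}$ were also zero, then varying $z'_s=y_s$ alone in (3) would change neither $t$ nor $x_s$, contrary to $b_{ss}>0$. Hence the pivot block has determinant $-m'_{rs}m'_{sr}\ne0$.

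After any of these pivots, the nonbasic variables other than the new driving variable are $x_s$ and the $y_j$ with $j\ne s$, as in the new sum form. The new driving variable is $y_s$, $u$, or $v$, so its slope in that form is nonnegative (by Theorem 1(i) for $u$ and $v$). The slope is not zero, because a nonbasic variable can vary while the others are fixed. This proves $(*)$.

*The cycle is finite.* On entry to Step 2, the $n$ variables $p$ and $y_j$ $(j\ne r)$ have values in $\{0,\lambda\}$, and none of them decreases during the step. By nondegeneracy, every other variable is strictly above its lower bound. The upper bounds apply only to variables that are strictly negative. Thus each execution of Step 2 strictly increases $t$, and no entry point recurs.

An entry point is determined by the names and values of those $n$ variables, since $y$ and $p$ determine $t$. There are finitely many such choices, so the cycle ends, either in Step 2 or in Step 3.

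*Ending in Step 2.* Here $t$ increases without limit. The bound $u\le0$ and Theorem 1(i) force $\gamma=0$, and the lower bounds force $a_i\ge0$ for all $i\ne r$. By Theorem 1(iii), $g\le0$. Let $\bar u<0$ and $\bar y\le0$ be the current values of $u$ and $y$. Every point with $y\ge0$ satisfies

$$u=\bar u+g^{\mathrm T}(y-\bar y)\le\bar u<0,$$

so the problem is infeasible.

*Ending in Step 3.* Here $u$ has increased with the driving variable, so the exchange, if needed, is possible. The nonbasic variables are then $u$ and the $y_j$. They give a complementary tableau and have values in $\{0,\lambda\}$, as required on entry to Step 1.

Since $u$ is now $0$, the number of negative variables has dropped. That number was initially at most $n$, so there are at most $n$ major cycles. ■

**Example 2.** For the data of Example 1, we have $u=w_1$ and $t=w_1+z_1$. The first sum form is

$$w_1=-2+2z_2,\qquad w_2=-1-t+2z_2 .$$

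With $z_2=0$, the parameter $t$ rises from $-2$ until $w_2$ blocks at $t=-1$. Since $m_{22}=0$, the symmetric version makes a pivot of order 2. In the sum form, however, the diagonal entry is $b_{22}=2$, and a single exchange gives

$$w_1=-1+t+w_2,\qquad z_2=\tfrac12(1+t+w_2).$$

The symmetric version now drives $w_1$, while the asymmetric version drives $z_2$. Both amount to increasing $t$ with $w_2=0$. At $t=1$ they reach the solution $w=(0,0)$, $z=(1,1)$.

Finally, degenerate problems reduce to Theorem 2 by the standard perturbation of Charnes [1].

**Corollary.** Let $M$ be row sufficient, let $q$ be arbitrary, and fix $\lambda<\min\{0,q_1,\dots,q_n\}$. Put $q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^{\mathrm T}$. For all sufficiently small $\varepsilon>0$, either version of the PPM applied to $(q(\varepsilon),M)$ stops after finitely many steps. If it stops in Step 1, setting $\varepsilon=0$ in the final tableau solves $(q,M)$. If it stops in Step 2, then $(q,M)$ is infeasible.

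**Proof.** Any $n+1$ variables, viewed as affine functions of $z$, have linearly dependent linear parts. Hence they alone appear in some identity $\xi^{\mathrm T}w-\xi^{\mathrm T}Mz=\xi^{\mathrm T}q(\varepsilon)$, with $\xi\ne0$ independent of $\varepsilon$. The right side is a nonconstant polynomial in $\varepsilon$. The left side takes finitely many values when these variables lie in $\{0,\lambda\}$. Thus $(q(\varepsilon),M)$ is nondegenerate for all but finitely many $\varepsilon>0$, and Theorem 2 applies when $\varepsilon$ is small.

There are finitely many complementary tableaux. For small $\varepsilon$, every negative entry of $q'(0)$ in each of them remains negative in $q'(\varepsilon)$, so $q'(\varepsilon)\ge0$ implies $q'(0)\ge0$. Lastly, since $q\le q(\varepsilon)$, infeasibility of $(q(\varepsilon),M)$ implies that of $(q,M)$. ■

## References

1. A. Charnes, "Optimality and degeneracy in linear programming", *Econometrica* 20 (1952) 160–170.

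2. R.W. Cottle, "The principal pivoting method of quadratic programming", in (G.B. Dantzig and A.F. Veinott, Jr., eds.) *Mathematics of the Decision Sciences, Part 1*, American Mathematical Society, Providence, R.I., 1968, pp. 144–162.

3. R.W. Cottle, "The principal pivoting method revisited", Technical Report SOL 89-3, Department of Operations Research, Stanford University, 1989. Journal version: *Mathematical Programming* 48 (1990) 369–385. Citations here refer to the report.

4. R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

5. R.W. Cottle, J.-S. Pang, and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", *Linear Algebra and Its Applications* 114/115 (1989) 231–249.

6. M. E.-Nagy and L.A. Végh, "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

7. K. Fukuda and T. Terlaky, "Linear complementarity and oriented matroids", *Journal of the Operations Research Society of Japan* 35 (1992) 45–61.

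8. G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* 29 (1962) 341–346.

9. K.G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.
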